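\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{{\mathcal A}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\B}{{\mathbb B}^{\tau}_2}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ri}{ri}

\title{Support matrix machine: convergence rates of the augmented Lagrangian method at all regularization parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented Lagrangian method (ALM) of Wu, Li, and Sun for the support matrix machine is known to converge R-superlinearly under strict complementarity. This condition typically breaks down where the rank of the solution changes with the regularization parameters $(\tau,C)$. For almost every training set, we analyze the same method at all parameters simultaneously, with no complementarity assumption. If the two classes have equal size, the dual problem has global quadratic growth and the ALM is R-superlinear at every $(\tau,C)$. Otherwise the same holds off one explicit ray. On that ray, quadratic growth holds if and only if there are at most $s(s+1)/2$ active support matrices, where $s$ is the multiplicity of the largest singular value of the matrix multiplier. In the remaining case the growth is exactly quartic. We then find the exact worst-case rate of the multipliers and show that geometrically growing penalties do not ensure superlinear convergence. We also bound the growth modulus from below, uniformly across rank changes, and polynomially for random data.
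\end{abstract}

\section{Introduction}

In many classification tasks each observation is a matrix, such as an image or a multichannel recording. The support matrix machine (SMM) of Luo, Xie, Zhang, and Li \cite{luo} exploits this format by adding a nuclear norm to the soft margin support vector machine. For feature matrices $X_i\in\R^{p\times q}$, labels $y_i\in\{-1,+1\}$, and parameters $\tau,C>0$, it reads
\begin{equation}\label{smm}
\min_{W,b}\ \frac12\|W\|^2+\tau\|W\|_*+C\sum_{i=1}^n\max\{1-y_i(\langle X_i,W\rangle+b),0\}.
\end{equation}
The model is usually solved for many pairs $(\tau,C)$, and the final pair is chosen from the data.

Wu, Li, and Sun \cite{wls} solve (\ref{smm}) by a semismooth Newton-CG based augmented Lagrangian method (ALM). Building on \cite{rock,cst}, they prove that its Karush-Kuhn-Tucker (KKT) residuals converge R-superlinearly when the penalties tend to infinity and the dual problem has quadratic growth \cite[Theorem 1]{wls}. They obtain the growth from strict complementarity \cite[Proposition 1]{wls}. This assumption also underlies the error bounds in \cite{zhouso,cdz} and recent analyses of conic solvers \cite{ldz,dly}. The main alternative is to assume a constraint qualification or a second-order condition at the solution \cite{cuisun,fnp,jiang}. In particular, for nuclear norm regularized problems, Cui and Sun \cite{cuisun} show that the strict Robinson constraint qualification of the primal is equivalent to second-order sufficiency of the dual. Without some hypothesis, quadratic growth can fail \cite{zhouso}.

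Our first aim is to remove the hypothesis on the solution. Genericity theorems such as \cite{aho,dil} give strict complementarity for almost every single instance of a sufficiently rich family. One training set, however, produces a two-parameter family of instances, and this family does meet the set where strict complementarity fails (Subsection \ref{sub:sc}). We use instead a property of the training set that does not involve $(\tau,C)$. It comes from the classical transversality argument for constraint nondegeneracy \cite{sr,shapiro}.

That argument breaks down when $W=0$ is optimal, since a whole class can then lie on its margin however the data are drawn. Our second aim is to settle this case. The difficulty is confined to one ray $\tau=\tau_*C$, where a solution path leaves the zero matrix. For unbalanced classes, quadratic growth fails there on a set of data of positive measure.

The contributions are the following. The algorithm is that of \cite{wls} throughout.
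\begin{itemize}
\item[1)] For almost every training set, the conclusions of \cite[Theorem 1]{wls} hold at all $(\tau,C)$ off the ray, and at all $(\tau,C)$ if the classes are balanced (Theorem \ref{thm:main}). The estimates are global, and the growth modulus is uniform on compact sets of parameters with nonzero solution. The features may be confined to any linear subspace, such as symmetric or Hankel matrices.
\item[2)] On the ray, a count of the active support matrices decides whether quadratic growth holds, again for almost every training set. When it fails, the worst-case multiplier error is of exact order $T_k^{-1/2}$, where $T_k$ is the sum of the first $k$ penalties (Theorem \ref{thm:ray}). Neither the ray nor the null set of data can be dropped from 1) (Corollary \ref{cor:bal} and Example \ref{ex:bad}).
\item[3)] For fixed parameters and random features with bounded densities, the growth modulus has an explicit polynomial lower bound (Theorem \ref{thm:poly}).
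\end{itemize}

Section \ref{sec:structure} collects the properties of the model that we need. Sections \ref{sec:off} and \ref{sec:ray} study the ALM off and on the ray, and Section \ref{sec:size} estimates the modulus. The longer proofs are in the appendices.

\medskip
\noindent{\bf Notation.} We assume that $p\le q$ and that both labels occur. The labels are fixed, and ``almost every'' refers to Lebesgue measure on $X=(X_1,\ldots,X_n)$. The classes are \emph{balanced} if they have the same size. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Let $\B:=\{\Lambda\mid\|\Lambda\|_2\le\tau\}$, $S:=[0,C]^n$, and $[n]:=\{1,\ldots,n\}$. The all-ones vector is $e$, and $E_{ij}$ are the matrix units. For a closed convex set $K$, the symbols $\Pi_K$, $\delta_K^*$, and $\ri K$ denote its projection, support function, and relative interior. The relation $\lesssim$ hides a constant that depends only on the data and $(\tau,C)$.

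\section{The structural properties of the SMM model}\label{sec:structure}

Let $\A W:=(y_i\langle X_i,W\rangle)_{i\in[n]}$, so that $\A^*\alpha=\sum_i\alpha_iy_iX_i$. As in \cite{wls}, we write (\ref{smm}) in the variable $x=(W,b,v,U)$ as
\begin{equation}\tag{P}
\min\ \tfrac12\|W\|^2+\tau\|U\|_*+\delta_S^*(v)\quad\text{subject to}\quad \A W+by+v=e,\quad W=U.
\end{equation}
The multiplier is $z=(\lambda,\Lambda)$, and \emph{we always put $\alpha:=-\lambda$}. The dual problem is
\begin{equation}\tag{D}
\min\ \Phi(z):=\tfrac12\|\A^*\alpha-\Lambda\|^2-e^\top\alpha\quad\text{over}\quad F_D:=\{z\mid \alpha\in S,\ y^\top\alpha=0,\ \Lambda\in\B\},
\end{equation}
and the KKT system is
\begin{equation}\label{kkt}
\begin{gathered}
W=\A^*\alpha-\Lambda,\quad y^\top\alpha=0,\quad \alpha\in\partial\delta^*_S(v),\quad \Lambda\in\tau\partial\|U\|_*,\\
\A W+by+v=e,\quad W=U.
\end{gathered}
\end{equation}
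This system is solvable, and the optimal value of (P) is $-\min_{F_D}\Phi$ \cite[Section 2]{wls}. Bars denote a solution of (\ref{kkt}). The matrix $\ov W$ is unique by strong convexity in $W$.

Let $\Omega_D$ be the solution set of (D). Put $\psi:=\Phi-\min_{F_D}\Phi$ on $F_D$ and $\psi:=+\infty$ elsewhere. The \emph{growth modulus} is
\[
\kappa(\tau,C):=\inf_{z\notin\Omega_D}\ \psi(z)/\dist^2(z,\Omega_D).
\]
Since $F_D$ is compact, $\kappa(\tau,C)>0$ if and only if the local quadratic growth condition of \cite{wls} holds at every point of $\Omega_D$.

\subsection{Characterizing the dual objective gap}

Let $W$ have singular values $\nu_1(W)\ge\cdots\ge\nu_p(W)$, with left and right singular vectors $P_j$ and $Q_j$. For $1\le r\le\rank W$, set $P=[P_1\cdots P_r]$, $Q=[Q_1\cdots Q_r]$, and
\[
\mathcal T_r(W):=\{PY^\top+ZQ^\top\mid Y\in\R^{q\times r},\ Z\in\R^{p\times r}\}.
\]
For $r=\rank W$ this is the tangent space $\mathcal T(W)$ to the manifold of matrices of rank $r$.

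\begin{lemma}\label{lem:gap}
(a) For every $z\in F_D$, the gap is a sum of three nonnegative terms:
\begin{equation}\label{gap}
\psi(z)=\tfrac12\|\A^*\alpha-\Lambda-\ov W\|^2+\big(\tau\|\ov W\|_*-\langle\Lambda,\ov W\rangle\big)+\sum_{i=1}^n|\ov v_i|\,|\alpha_i-\ov\alpha_i|.
\end{equation}
(b) If $1\le r\le\rank W$, $\Lambda\in\B$, and $\Lambda_0\in\tau\partial\|W\|_*$, then
\[
\tau\|W\|_*-\langle\Lambda,W\rangle\ge\frac{\nu_r(W)}{4\tau}\,\|\Pi_{\mathcal T_r(W)}(\Lambda-\Lambda_0)\|^2 .
\]
\end{lemma}
\begin{proof}
(a) We have $\psi(z)=\Phi(z)+\frac12\|\ov W\|^2+\tau\|\ov W\|_*+\ov\alpha^\top\ov v$. Complete the square and use $\alpha^\top(\A\ov W-e)=-\alpha^\top\ov v$. This gives (\ref{gap}) with last term $(\ov\alpha-\alpha)^\top\ov v$. Finally, $\ov\alpha_i=C$ if $\ov v_i>0$, and $\ov\alpha_i=0$ if $\ov v_i<0$.

(b) The left side equals $\sum_j\nu_j(W)c_j$, where $c_j:=\tau-P_j^\top\Lambda Q_j\ge0$. Since $\|\Lambda\|_2\le\tau$,
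\[
\|\Lambda Q_j-\tau P_j\|^2\le2\tau c_j,\qquad\|\Lambda^\top P_j-\tau Q_j\|^2\le2\tau c_j .
\]
For $\Lambda_0$ the corresponding numbers $c_1,\ldots,c_r$ vanish, so $\Lambda_0Q=\tau P$ and $\Lambda_0^\top P=\tau Q$. With $H=\Lambda-\Lambda_0$ we get $\|\Pi_{\mathcal T_r(W)}H\|^2\le\|P^\top H\|^2+\|HQ\|^2\le4\tau\sum_{j\le r}c_j$.
\end{proof}

\subsection{Characterizing the parameters with $\ov W=0$}

Define
\[
\Delta:=\operatorname{argmax}\{e^\top\alpha\mid\alpha\in[0,1]^n,\ y^\top\alpha=0\},\qquad f(\alpha):=\|\A^*\alpha\|_2,\qquad\tau_*:=\min_\Delta f.
\]
If the classes are balanced, then $\Delta=\{e\}$. Otherwise $\alpha\in[0,1]^n$ lies in $\Delta$ exactly when it equals $1$ on the minority class and its other coordinates sum to the size of that class. We call $\{(\tau,C)\mid\tau=\tau_*C>0\}$ the \emph{critical ray}, and we put
\[
\mathcal P:=\{(\tau,C)\mid0<\tau<\tau_*C\}.
\]
The first assertion below extends the degeneracy criterion of \cite{rpv} for support vector machines.

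\begin{proposition}\label{prop:zero}
We have $\ov W=0$ if and only if $\tau\ge\tau_*C$. In this case $\Omega_D=\{(-\alpha,\A^*\alpha)\mid\alpha\in C\Delta,\ f(\alpha)\le\tau\}$, and for every $z\in F_D$ there is $\alpha'\in C\Delta$ with
\begin{equation}\label{reduce}
\|z-(-\alpha',\A^*\alpha')\|\lesssim\sqrt{\psi(z)},\qquad f(\alpha')-\tau\lesssim\sqrt{\psi(z)}.
\end{equation}
\end{proposition}
\begin{proof}
By (\ref{kkt}), $(0,b)$ solves (\ref{smm}) if and only if some $\alpha$ satisfies $\alpha\in\partial\delta_S^*(e-by)$, $y^\top\alpha=0$, and $f(\alpha)\le\tau$. The first two conditions say that $\alpha$ solves the linear program $\ell:=\max\{e^\top\alpha\mid\alpha\in S,\ y^\top\alpha=0\}$ with multiplier $b$. Its solution set is $C\Delta$, which proves the first assertion. If $\tau\ge\tau_*C$, then
\begin{equation}\label{gap0}
\psi(z)=\tfrac12\|\A^*\alpha-\Lambda\|^2+(\ell-e^\top\alpha),\qquad z\in F_D,
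\end{equation}
and the formula for $\Omega_D$ follows. Let $\alpha':=\Pi_{C\Delta}(\alpha)$. Hoffman's error bound \cite{hoffman} gives $\|\alpha-\alpha'\|\lesssim\ell-e^\top\alpha\le\psi(z)$, and $\psi\lesssim\sqrt\psi$ on the compact set $F_D$. Hence $\|\A^*\alpha'-\Lambda\|\lesssim\sqrt{\psi(z)}$. Together with $\|\Lambda\|_2\le\tau$, this gives (\ref{reduce}).
\end{proof}

\subsection{Characterizing the samples on the margins}

Let $I(W,b):=\{i\mid\langle X_i,W\rangle+b=y_i\}$ index the samples on the two margins of $(W,b)$.

\begin{definition}[General position]
A training set is in \emph{general position} if, for every $(W,b)$ with $\A W\ne0$, the pairs $(\Pi_{\mathcal T(W)}X_i,1)$, $i\in I(W,b)$, are linearly independent.
\end{definition}

The independence says that $d\mapsto(\Pi_{\mathcal T(W)}\A^*d,\,y^\top d)$ is injective on vectors supported in $I(W,b)$. It applies to every solution with $\ov W\neq0$, because $\A\ov W=0$ would make $(0,\ov b)$ strictly better than $(\ov W,\ov b)$.

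\begin{proposition}\label{prop:gp}
Let $\mathcal L\ne\{0\}$ be a linear subspace of $\R^{p\times q}$. Almost every $X\in\mathcal L^n$ is in general position.
\end{proposition}
\begin{proof}
Fix $r\in[p]$ and a nonempty $I\subseteq[n]$. The set $\mathcal M$ of matrices of rank $r$ outside $\mathcal L^\perp$ is a smooth manifold with tangent spaces $\mathcal T(W)$. The map
\[
\Theta:\mathcal L^n\times\mathcal M\times\R\to\R^I,\qquad\Theta(X,W,b):=(\langle X_i,W\rangle+b-y_i)_{i\in I},
\]
is a submersion, since its derivative in $X$ is already onto. By the parametric transversality theorem \cite[Chapter 2, Section 3]{gp}, $0$ is a regular value of $\Theta(X,\cdot,\cdot)$ for almost every $X$. This means that $(\Pi_{\mathcal T(W)}X_i,1)$, $i\in I$, are independent whenever $W\in\mathcal M$ and $I\subseteq I(W,b)$. There are finitely many pairs $(r,I)$, and $\A W\ne0$ implies $W\notin\mathcal L^\perp$.
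\end{proof}

\section{The augmented Lagrangian method off the critical ray}\label{sec:off}

\subsection{Superlinear convergence at all parameters}

We recall \cite[Algorithm 1]{wls}. Fix any $z^0$ and penalties $0<\sigma_k\uparrow\sigma_\infty\le\infty$. For $w=(W,b)$ let
\[
\alpha_k(w):=\Pi_S\big(-\lambda^k+\sigma_k(e-\A W-by)\big),\qquad\Lambda_k(w):=\Pi_{\B}(\Lambda^k+\sigma_kW).
\]
Minimizing the augmented Lagrangian of (P) over $(v,U)$ leaves a convex coercive function $\varphi_k$ with
\[
\nabla\varphi_k(w)=\big(W-\A^*\alpha_k(w)+\Lambda_k(w),\ -y^\top\alpha_k(w)\big).
\]
Iteration $k$ finds an approximate minimizer $w^{k+1}=(W^{k+1},b^{k+1})$ of $\varphi_k$ and sets $z^{k+1}=(-\alpha_k(w^{k+1}),\Lambda_k(w^{k+1}))$. The remaining blocks of $x^{k+1}$ are determined by
\[
z^{k+1}-z^k=\sigma_k\big(\A W^{k+1}+b^{k+1}y+v^{k+1}-e,\ W^{k+1}-U^{k+1}\big).
\]
The two inclusions in (\ref{kkt}) then hold exactly. The natural KKT residual $R^{kkt}$ of \cite{wls} therefore satisfies
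\begin{equation}\label{res}
\|R^{kkt}(x^{k+1},z^{k+1})\|^2=\|\nabla\varphi_k(w^{k+1})\|^2+\|z^{k+1}-z^k\|^2/\sigma_k^2 .
\end{equation}
We use the following stopping rule, where $\{\eta_k\}$ is positive and summable:
\begin{equation}\tag{B}
\|\nabla\varphi_k(w^{k+1})\|\le\frac{\eta_k^2\|z^{k+1}-z^k\|^2}{\sigma_k(1+\|x^{k+1}\|)}.
\end{equation}
It is implied by criterion (B) of \cite{wls}. With $R:=\max_i\|X_i\|$, put
\[
\beta:=\Big[1+(1+R)(CnR+\tau\sqrt p)+\max\{C,\|\lambda^0\|_\infty\}/\sigma_0\Big]^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let the training set be in general position, as almost every training set is.
\begin{itemize}
\item[(a)] We have $\kappa(\tau,C)>0$ for all $\tau,C>0$ with $\tau\ne\tau_*C$. If the classes are balanced, then $\kappa(\tau,C)>0$ for all $\tau,C>0$.
\item[(b)] On $\mathcal P$ the dual solution is unique, and $\kappa$ is bounded away from zero on every compact subset of $\mathcal P$.
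\item[(c)] Whenever $\kappa=\kappa(\tau,C)>0$, the ALM with rule (B) satisfies, for every $k\ge0$ with $\beta\eta_k<1$,
\[
\dist(z^{k+1},\Omega_D)\le\theta_k\dist(z^k,\Omega_D),\qquad\|R^{kkt}(x^{k+1},z^{k+1})\|\le\theta_k'\dist(z^k,\Omega_D),
\]
where
\[
\theta_k:=\frac1{1+\sigma_k\kappa}+\frac{\beta\eta_k}{1-\beta\eta_k}\to\frac1{1+\sigma_\infty\kappa},\qquad
\theta'_k:=\frac{1+\eta_k^2\|z^{k+1}-z^k\|}{\sigma_k(1-\beta\eta_k)}\to\frac1{\sigma_\infty}.
\]
Both limits are zero if $\sigma_\infty=\infty$.
\end{itemize}
\end{theorem}

The exceptional set of data does not depend on $(\tau,C)$, so the parameters may be chosen after seeing the data. General position also passes to subsets of the samples. The theorem thus applies, each time with the subset's own $\tau_*$, to all cross-validation folds and adaptive sieving subsets \cite[Section 5]{wls} that contain both labels.

The proof is given in Appendix \ref{app:main}. It rests on the following bound, which involves no spectral gap of $\ov\Lambda$. The freedom to take $r<\rank\ov W$ and to enlarge $I$ is what gives uniformity when the rank or the margin samples change.

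\begin{proposition}\label{prop:mod}
Let $1\le r\le\rank\ov W$ and $I(\ov W,\ov b)\subseteq I\subseteq[n]$. Let $a$ be the operator norm of $d\mapsto(\A^*d,y^\top d)$, and let
\[
\gamma:=\min_{i\notin I}|\ov v_i|,\qquad\mu:=\min\big\{\|(\Pi_{\mathcal T_r(\ov W)}\A^*d,\,y^\top d)\|\ \big|\ \|d\|=1,\ \operatorname{supp}d\subseteq I\big\},
\]
with $\gamma:=\infty$ if $I=[n]$ and $\mu:=a$ if $I=\emptyset$. Then, for all $z\in F_D$,
\[
\psi(z)\ge\frac{\mu^2}{13a^2\Gamma^2}\|z-\ov z\|^2,\qquad\text{where}\quad\Gamma^2:=2+\frac{4\tau}{\nu_r(\ov W)}+\frac{a^2C}{\gamma}.
\]
\end{proposition}
\begin{proof}
We may assume $\mu>0$. Note that $\mu\le a$ and $a\ge1$. Let $d=\alpha-\ov\alpha$, $H=\Lambda-\ov\Lambda$, and $\mathcal T=\mathcal T_r(\ov W)$. Denote the three terms of (\ref{gap}) by $\psi_1,\psi_2,\psi_3$. By Lemma \ref{lem:gap} and $|d_i|\le C$,
\[
\|\A^*d-H\|^2=2\psi_1,\qquad\|\Pi_{\mathcal T}H\|^2\le\frac{4\tau}{\nu_r(\ov W)}\psi_2,\qquad\|d_{I^c}\|^2\le\frac C\gamma\psi_3 .
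\]
Since $y^\top d=0$, the Cauchy-Schwarz inequality gives
\[
\mu\|d_I\|\le\|\Pi_{\mathcal T}\A^*d\|+a\|d_{I^c}\|\le\|\A^*d-H\|+\|\Pi_{\mathcal T}H\|+a\|d_{I^c}\|\le\Gamma\sqrt{\psi(z)}.
\]
Hence $\|d\|\le2\Gamma\sqrt{\psi(z)}/\mu$ and $\|H\|\le a\|d\|+\|\A^*d-H\|\le3a\Gamma\sqrt{\psi(z)}/\mu$. Square and add.
\end{proof}

\subsection{A comparison with strict complementarity}\label{sub:sc}

Let $s(\Lambda)$ be the number of singular values of $\Lambda$ that equal $\tau$. By (\ref{kkt}), $\rank\ov W\le s(\ov\Lambda)$. The condition of \cite[Proposition 1]{wls} asks for equality at some dual solution.

\begin{proposition}\label{prop:sc}
Let the training set be in general position. If $\rank\ov W$ is not constant along a continuous path in $\mathcal P$, then strict complementarity fails at some point of the path.
\end{proposition}
\begin{proof}
On $\mathcal P$ the dual solution is unique and locally bounded, and limits of solutions are solutions (see Appendix \ref{app:main}). So $\ov z$ and $\ov W$ are continuous in $(\tau,C)$. Thus $\rank\ov W$ is lower semicontinuous and $s(\ov\Lambda)$ is upper semicontinuous. If these integers agreed along the path, they would be constant on it.
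\end{proof}

The failure is explicit for balanced classes. Take $\tau=C\nu_j(\A^*e)>0$ for some $j\in[p]$. For small $C$, system (\ref{kkt}) is solved by $\ov\alpha=Ce$, $\ov\Lambda=\Pi_{\B}(C\A^*e)$, and $\ov b=0$, with $\ov v>0$. By (\ref{gap}) this dual solution is unique, and $\rank\ov W<j\le s(\ov\Lambda)$. So every balanced training set with $\A^*e\ne0$ violates strict complementarity on a segment of parameters, while for almost every such set Theorem \ref{thm:main} has no exceptional parameter.

The condition on the data cannot be traded for a generic choice of parameters.

\begin{example}\label{ex:bad}
In $\R^{3\times4}$ let $A_1=(E_{11}-E_{33})/2$ and $A_\pm=E_{22}+2E_{33}\pm E_{34}$. For each of these three matrices $A$, take the samples $(A,+1)$ and $(-A,-1)$. Let $C\ge2+\tau$. For small $|t|$, give weight $\alpha_i=2+\tau$ to both samples built from $A_1$, and weight $(1+\tau\pm t)/4$ to both samples built from $A_\pm$. Then $\A^*\alpha=(2+\tau)E_{11}+(1+\tau)E_{22}+\tau E_{33}+tE_{34}$. Let $z_t=(-\alpha,\Lambda_t)$ with
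\[
\Lambda_t=\tau(E_{11}+E_{22})+\tau(\tau E_{33}+tE_{34})/\sqrt{\tau^2+t^2}.
\]
The point $z_0$ solves (\ref{kkt}) with $\ov W=2E_{11}+E_{22}$, $\ov b=0$, and $\ov v=0$. By (\ref{gap}), $\psi(z_t)=\frac12(\sqrt{\tau^2+t^2}-\tau)^2=O(t^4)$. Every dual solution has $\Lambda_{11}=\Lambda_{22}=\tau$, and every $Z$ in the range of $\A^*$ has $Z_{33}=2Z_{22}-Z_{11}$. Taking $Z=\ov W+\Lambda$ gives $\Lambda_{33}=\tau$, and hence $\Lambda_{34}=0$. Thus $\dist(z_t,\Omega_D)\ge|t|/2$ for small $|t|$. So $\kappa(\tau,C)=0$ whenever $C\ge2+\tau$, although the classes are balanced.
\end{example}

\section{The augmented Lagrangian method on the critical ray}\label{sec:ray}

It remains to treat unbalanced classes with $\tau=\tau_*C>0$. Following \cite{wls}, the active support matrices are indexed by $\J_1:=\{i\mid0<\ov\alpha_i<C\}$. Put $s:=s(\ov\Lambda)\ge1$. By Proposition \ref{prop:zero}, the dual solutions scale linearly with $C$ along the ray, so $\J_1$ and $s$ do not depend on $C$. We let $T_k:=\sum_{j<k}\sigma_j$ and consider penalties with
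\begin{equation}\label{ratio}
\sigma_{k+1}\le\rho\,\sigma_k\quad\text{for some }\rho\ge1\text{ and all }k.
\end{equation}
Some such restriction is needed for a lower bound to be meaningful. Indeed, by (\ref{res}) the residual is $O(1/\sigma_k)$ on every instance.

\begin{theorem}\label{thm:ray}
Let the classes be unbalanced. For almost every $X\in(\R^{p\times q})^n$ and every $(\tau,C)$ on the critical ray, (D) has a unique solution $\ov z$, and the following hold.
\begin{itemize}
\item[(a)] If $|\J_1|\le s(s+1)/2$, then $\kappa(\tau,C)>0$, and Theorem \ref{thm:main}(c) applies.
\item[(b)] If $|\J_1|>s(s+1)/2$, then $\kappa(\tau,C)=0$. Under (\ref{ratio}), every run of the ALM with rule (B) satisfies $\|z^k-\ov z\|=O(T_k^{-1/2})$. Conversely, for each penalty sequence satisfying (\ref{ratio}), there are $c_0>0$ and a nonempty open set of starting points from which the ALM with exact subproblem solutions satisfies
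\[
\|z^k-\ov z\|\ge c_0T_k^{-1/2},\qquad\|R^{kkt}(x^k,z^k)\|\ge c_0T_k^{-3/2}\qquad\text{for all }k\ge1 .
\]
\end{itemize}
\end{theorem}

In case (b), the residuals of these runs are not R-superlinear. With bounded penalties they are not even R-linear. The threshold $s(s+1)/2$ comes from a dimension count of the kind used in \cite{aho,pataki}. Upper bounds for the proximal point method under H\"olderian growth are known \cite{luque,jsy}, and \cite{jsy} shows sharpness on a scalar power function. The lower bound here holds for each training set covered by case (b). It is a discrete analogue of the slow solutions of gradient flows in \cite{ggh}.

Theorem \ref{thm:ray} is proved in Appendix \ref{app:rates} from the next proposition, whose proof is in Appendix \ref{app:ray}.

\begin{proposition}\label{prop:ray}
Let the classes be unbalanced and $\tau=\tau_*C>0$.
\begin{itemize}
\item[(a)] If the training set is in general position, then $\Omega_D=\{\ov z\}$, and there is $\kappa_4>0$ with $\psi(z)\ge\kappa_4\|z-\ov z\|^4$ for all $z$.
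\item[(b)] For $X$ outside a null subset of $(\R^{p\times q})^n$ that does not depend on $C$, there are constants $K\ge1$ and $\varepsilon_0>0$, and a subspace $E$ of dimension $\max\{|\J_1|,1\}-s(s+1)/2$, with two properties. First,
\begin{equation}\label{trans}
\dist(z-\ov z,E)\le K\sqrt{\psi(z)}\qquad\text{for all }z.
\end{equation}
Second, for each $\xi\in E$ with $\|\xi\|\le\varepsilon_0$ there is a point $\zeta(\xi)$ with
\begin{equation}\label{flat}
\|\zeta(\xi)-\ov z-\xi\|\le K\|\xi\|^2,\qquad\psi(\zeta(\xi))\le K\|\xi\|^4 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:bal}
Let $q\ge2$. The statement ``for almost every $X\in(\R^{p\times q})^n$, $\kappa(\tau,C)>0$ for all $\tau,C>0$'' is true if and only if the classes are balanced.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm:main}(a). For necessity, suppose by symmetry that the positive class is the smaller one, of size $n_+$. Choose numbers $c_i$, indexed by the negative class, that sum to zero while no $n_+$ of them sum to zero. Let $X_i=E_{11}$ on the positive class and $X_i=c_iE_{12}$ on the negative class. For $\alpha\in\Delta$, the matrix $\A^*\alpha=n_+E_{11}-(\sum_i\alpha_ic_i)E_{12}$ has rank one. The minimum $\tau_*=n_+$ is attained by equal weights on the negative class, and at no $0$-$1$ vector.

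For all nearby data, therefore, $\tau_*>0$, $s=1$, and $\J_1\ne\emptyset$. The coordinates of $\ov\alpha/C$ have an integer sum, so $|\J_1|\ge2$. Theorem \ref{thm:ray}(b) thus applies to almost all data in an open set.
\end{proof}

\section{The size of the growth modulus}\label{sec:size}

By Theorem \ref{thm:main}(c), the dual error is halved in every iteration with $\sigma_k\ge3/\kappa$ and $\beta\eta_k\le1/5$. The next theorem bounds this threshold in the bounded-density model of smoothed analysis \cite{bv}. Unlike the preceding results, it concerns a fixed pair $(\tau,C)$, or a fixed finite grid by a union bound. The proof is in Appendix \ref{app:poly}.

\begin{theorem}\label{thm:poly}
Let the entries of $X_1,\ldots,X_n$ be independent, with values in $[-1,1]$ and densities at most $\phi$. Fix $\tau,C>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\kappa(\tau,C)\ge\frac{\delta\,\|\ov W\|^2}{1050\,\phi\,n^4(pq)^3\,C(1+C)} .
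\]
\end{theorem}

\section{Conclusion}

For almost every training set, we have determined exactly the parameters at which the dual of the SMM model has quadratic growth. The only possible exception is the critical ray. It is an exception precisely when the classes are unbalanced and $|\J_1|>s(s+1)/2$, and the ALM can then be slow. Everywhere else the ALM with penalties tending to infinity converges R-superlinearly, whether or not strict complementarity holds. Our estimates count outer iterations and do not bound the number of Newton steps. We also leave open whether a polynomial bound like Theorem \ref{thm:poly} holds simultaneously on a continuum of parameters.

\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Parameters in $\mathcal P$.} Here $\ov W\ne0$. Apply Proposition \ref{prop:mod} with $r=\rank\ov W$ and $I=I(\ov W,\ov b)$. General position gives $\mu>0$, so $\Omega_D=\{\ov z\}$ and $\kappa>0$.

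Suppose that $(\tau_j,C_j)\to(\tau,C)\in\mathcal P$ and $\kappa(\tau_j,C_j)\to0$. Choose a solution of (\ref{kkt}) for each $j$, with blocks $W_j$ and $b_j$. The multipliers, and hence the $W_j$, are bounded. Also $|b_j|\le1+R\|W_j\|$, since otherwise $\alpha$ would equal $0$ on one class and $C_j$ on the other. Along a subsequence these solutions converge to a solution of (\ref{kkt}) at $(\tau,C)$.

Take $r$ and $I$ from this limit as above. They are admissible in Proposition \ref{prop:mod} for all large $j$. The $r$th singular value of $W_j$ tends to $\nu_r(\ov W)>0$, and the later ones tend to zero. Hence $\Pi_{\mathcal T_r(W_j)}\to\Pi_{\mathcal T(\ov W)}$. The constants $\mu$ and $\Gamma$ therefore converge to positive finite limits, contradicting $\kappa(\tau_j,C_j)\to0$. This proves (b).

\emph{Parameters with $\tau\ge\tau_*C$.} Given $z\in F_D$, take $\alpha'$ as in (\ref{reduce}). If the classes are balanced, then $\alpha'=Ce$ and $(-\alpha',\A^*\alpha')\in\Omega_D$, so $\kappa>0$. If $\tau>\tau_*C$, choose $\alpha^\circ\in C\Delta$ with $f(\alpha^\circ)=\tau_*C$, and set
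\[
\alpha'':=(1-t)\alpha'+t\alpha^\circ,\qquad t:=\min\Big\{1,\frac{\max\{f(\alpha')-\tau,0\}}{\tau-\tau_*C}\Big\}.
\]
Convexity gives $f(\alpha'')\le\tau$, so $(-\alpha'',\A^*\alpha'')\in\Omega_D$. Since $t\lesssim\sqrt{\psi(z)}$, we get $\dist(z,\Omega_D)\lesssim\sqrt{\psi(z)}$. This completes (a).

\emph{The iteration.} Let $\widehat w=(\widehat W,\widehat b)$ minimize $\varphi_k$, and let $\widehat z=(-\alpha_k(\widehat w),\Lambda_k(\widehat w))$. By \cite{rock}, $\widehat z$ minimizes $\psi+\|\cdot-z^k\|^2/(2\sigma_k)$. From $\nabla\varphi_k(\widehat w)=0$ we get $\|\widehat W\|\le CnR+\tau\sqrt p$. We also get $|\widehat b|\le1+R\|\widehat W\|+\|\lambda^k\|_\infty/\sigma_k$, since otherwise $\alpha_k(\widehat w)$ would vanish on one class and be positive on the other. Thus $\|\widehat w\|\le\beta^2$. Firm nonexpansiveness of the two projections gives
\[
\|z^{k+1}-\widehat z\|^2\le\sigma_k\langle\nabla\varphi_k(w^{k+1}),w^{k+1}-\widehat w\rangle\le\sigma_k\beta^2(1+\|x^{k+1}\|)\|\nabla\varphi_k(w^{k+1})\|.
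\]
By (B), $\|z^{k+1}-\widehat z\|\le\beta\eta_k\|z^{k+1}-z^k\|$. Write $r_k:=\dist(z^k,\Omega_D)$ and $\widehat r:=\dist(\widehat z,\Omega_D)$. The minimality of $\widehat z$ gives $\|\widehat z-z^k\|\le r_k$. Hence, if $\beta\eta_k<1$,
\begin{equation}\label{inexact}
\|z^{k+1}-z^k\|\le\frac{r_k}{1-\beta\eta_k},\qquad r_{k+1}\le\widehat r+\frac{\beta\eta_k}{1-\beta\eta_k}\,r_k .
\end{equation}
Let $z^*=\Pi_{\Omega_D}(\widehat z)$. We have $z^k-\widehat z\in\sigma_k\partial\psi(\widehat z)$ and $\langle\Pi_{\Omega_D}(z^k)-z^*,\widehat z-z^*\rangle\le0$. Therefore
\begin{equation}\label{prox}
\sigma_k\psi(\widehat z)\le\langle z^k-\widehat z,\widehat z-z^*\rangle\le r_k\widehat r-\widehat r^{\,2}.
\end{equation}
Since $\psi(\widehat z)\ge\kappa\widehat r^{\,2}$, it follows that $\widehat r\le r_k/(1+\sigma_k\kappa)$. Now (c) follows from (\ref{inexact}), (\ref{res}), and (B). For the limit of $\theta'_k$, note that $\{z^k\}$ is bounded. \qed

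\section{Proof of Proposition \ref{prop:ray}}\label{app:ray}

Let $\ov\alpha$ minimize $f$ on $C\Delta$, and let $\ov\Lambda=\A^*\ov\alpha$. By the minimax theorem,
\begin{equation}\label{minimax}
\tau=\max_{\|D\|_*\le1}\ \min_{\alpha\in C\Delta}\langle\A^*\alpha,D\rangle .
\end{equation}
Let $D$ be a maximizer. Let $F$ be the face of $C\Delta$ on which the inner minimum is attained, and let $L:=\operatorname{span}(F-F)$. Since $\tau>0$, we have $\|D\|_*=1$ and $\A D\ne0$. From $\tau\le\langle\ov\Lambda,D\rangle\le\|\ov\Lambda\|_2=\tau$ we get $\ov\alpha\in F$ and $\ov\Lambda\in\tau\partial\|D\|_*$.

\emph{Part (a).} In the inner linear program only the majority coordinates vary, subject to their bounds and one equation. Dualizing that equation gives a number $\omega$ such that all points of $F$ agree outside the set of majority indices with $\langle X_i,D\rangle=\omega$. This set lies in $I(D,y_{\rm maj}-\omega)$, where $y_{\rm maj}$ is the majority label. Also $y^\top d=0$ for $d\in L$. By general position, $\Pi_{\mathcal T(D)}\A^*$ is injective on $L$.

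Let $\alpha\in C\Delta$ and $\epsilon:=f(\alpha)-\tau\ge0$. Then $\langle\A^*\alpha,D\rangle-\tau\le\epsilon$, so $\dist(\alpha,F)\lesssim\epsilon$ by Hoffman's bound. The matrix $\Lambda':=\tau\A^*\alpha/f(\alpha)$ lies in $\B$ and satisfies
\begin{equation}\label{scale}
\|\Lambda'-\A^*\alpha\|\le\sqrt p\,\epsilon,\qquad\tau-\langle\Lambda',D\rangle\le\tau-\tau^2/f(\alpha)\le\epsilon .
\end{equation}
Lemma \ref{lem:gap}(b) with $W=D$ gives $\|\Pi_{\mathcal T(D)}(\Lambda'-\ov\Lambda)\|\lesssim\sqrt\epsilon$. As $\epsilon$ is bounded, it follows that $\|\Pi_{\mathcal T(D)}\A^*(\Pi_F(\alpha)-\ov\alpha)\|\lesssim\sqrt\epsilon$. Injectivity on $L$ yields $\|\alpha-\ov\alpha\|^2\lesssim f(\alpha)-\tau$. Applying this to the point $\alpha'$ of (\ref{reduce}) gives $\|z-\ov z\|\lesssim\psi(z)^{1/4}$, which is (a).

\emph{Part (b), Step 1: genericity.} We use the following theorem of Drusvyatskiy and Lewis \cite{dl}. If $h$ is a proper convex function on a Euclidean space, then for almost every $Z$ the function $h_Z:=h-\langle Z,\cdot\rangle$ has at most one minimizer $D$, and this minimizer satisfies $0\in\ri\partial h_Z(D)$.

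By scaling we may take $C=1$ in this step. Fix a minority index $i_0$ and all samples other than $X_{i_0}$. Since $\alpha_{i_0}=1$ on $\Delta$, the matrix $Z=y_{i_0}X_{i_0}$ enters (\ref{minimax}) only through the linear term $\langle Z,D\rangle$. The set of exceptional $X$ is semialgebraic, hence measurable. By the quoted theorem, Fubini's theorem, and Proposition \ref{prop:gp}, almost every $X$ is in general position, has a unique $D$, and satisfies
\[
0\in\ri(N-\A^*F)=\ri N-\A^*(\ri F),
\]
where $N$ is the normal cone of the unit nuclear norm ball at $D$.

Let $D=P\Sigma Q^\top$ be a reduced singular value decomposition, with $\Sigma\succ0$. Then
\[
N=\{tPQ^\top+Y\mid P^\top Y=0,\ YQ=0,\ \|Y\|_2\le t\},
\]
and $\ri N$ is given by $\|Y\|_2<t$. There is $\alpha\in\ri F$ with $\A^*\alpha\in\ri N$. It satisfies $f(\alpha)=\langle\A^*\alpha,D\rangle=\tau$, so $\alpha=\ov\alpha$ by (a). Hence $\ov\alpha\in\ri F$ and $\rank D=s$, with $\ov\Lambda Q=\tau P$ and $\ov\Lambda^\top P=\tau Q$.

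\emph{Step 2: the subspace $E$.} Define a linear map into the symmetric $s\times s$ matrices by
\[
\Psi(d):=\tfrac12\big(P^\top(\A^*d)Q+Q^\top(\A^*d)^\top P\big).
\]
Let $\mathcal K\supseteq L$ be the closed cone of feasible directions of $C\Delta$ at $\ov\alpha$. By the definition of $F$,
\begin{equation}\label{sign}
\langle\Psi(d),\Sigma\rangle=\langle\A^*d,D\rangle\ge0\quad\text{for }d\in\mathcal K,\quad\text{with equality exactly when }d\in L .
\end{equation}
We claim that $\Psi(L)=\Sigma^\perp$. Otherwise $\Psi(L)^\perp$ has dimension at least two, so it contains some $H\ne0$ of trace zero. For small $t>0$, the matrix $D_t:=P(\Sigma+tH)Q^\top$ has nuclear norm one. The function $\alpha\mapsto\langle\A^*\alpha,D_t\rangle$ equals $\langle\ov\Lambda,D_t\rangle=\tau$ on $F$, and by continuity it exceeds $\tau$ at the other vertices of $C\Delta$. Then $D_t$ is a second maximizer in (\ref{minimax}), a contradiction.

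Set $E_0:=L\cap\ker\Psi$ and $E:=\{(-d,\A^*d)\mid d\in E_0\}$. Since $\ov\alpha\in\ri F$, the space $L$ consists of the vectors supported in $\J_1$ with $y^\top d=0$. Therefore
\[
\dim E=\big(\max\{|\J_1|,1\}-1\big)-\big(s(s+1)/2-1\big),
\]
as stated.

\emph{Step 3: proof of (\ref{trans}).} Suppose $d\in\mathcal K$ and $\lambda_{\max}(\Psi(d))\le0$. Then (\ref{sign}) and $\Sigma\succ0$ force $\Psi(d)=0$ and $d\in L$, that is, $d\in E_0$. Both $\mathcal K$ and $\Psi$ are invariant under translation by $E_0$. Compactness of the set of unit vectors in $\mathcal K\cap E_0^\perp$ thus gives $\dist(d,E_0)\lesssim\lambda_{\max}(\Psi(d))$ on $\mathcal K$.

Testing $\A^*\alpha'$ on pairs $(Pu,Qu)$ with $\|u\|=1$ shows that $f(\alpha')\ge\tau+\lambda_{\max}(\Psi(\alpha'-\ov\alpha))$. So $\dist(\alpha'-\ov\alpha,E_0)\lesssim f(\alpha')-\tau$ for $\alpha'\in C\Delta$, and (\ref{trans}) follows from (\ref{reduce}).

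\emph{Step 4: proof of (\ref{flat}).} Let $\xi=(-d,\A^*d)\in E$ be small enough that $\alpha:=\ov\alpha+d\in F$. Write $\mathcal S(Z):=\left[\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right]$, whose largest eigenvalue is $\|Z\|_2$. The eigenspace of $\mathcal S(\ov\Lambda)$ for $\tau$ is $\{(Pu,Qu)\mid u\in\R^s\}$, and its other eigenvalues are at most $\tau-g$ for some $g>0$. The quadratic form of $\mathcal S(\A^*d)$ vanishes on that eigenspace because $\Psi(d)=0$.

At a unit vector whose distance to the eigenspace is $t$, the form of $\mathcal S(\A^*\alpha)$ is therefore at most $\tau-gt^2+3t\|\xi\|$. Hence $0\le f(\alpha)-\tau\le9\|\xi\|^2/(4g)$. Put $\zeta(\xi):=(-\alpha,\tau\A^*\alpha/f(\alpha))$. Then (\ref{flat}) follows from (\ref{scale}) and (\ref{gap0}). \qed

\section{Proof of Theorem \ref{thm:ray}}\label{app:rates}

If $|\J_1|\le s(s+1)/2$, then $E=\{0\}$ and (\ref{trans}) gives $\kappa>0$. Otherwise $E\ne\{0\}$ and (\ref{flat}) gives $\kappa=0$. It remains to prove the rates in this second case. Translate so that $\ov z=0$, and write $r_k=\|z^k\|$.

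\emph{Upper bound.} Estimates (\ref{inexact}) and (\ref{prox}) do not use quadratic growth. By (\ref{prox}) and Proposition \ref{prop:ray}(a), $\widehat r(1+\sigma_k\kappa_4\widehat r^{\,2})\le r_k$. For $k\ge1$, condition (\ref{ratio}) gives $u:=\sigma_k/T_k\le\rho$. Suppose $r_k\le A_kT_k^{-1/2}$ with $\kappa_4A_k^2\ge(1+\rho)/2$. Since
\[
1+\kappa_4A_k^2\frac u{1+u}\ge1+\frac u2\ge\sqrt{1+u},
\]
monotonicity gives $\widehat r\le A_kT_{k+1}^{-1/2}$. By (\ref{inexact}), $r_{k+1}\le A_{k+1}T_{k+1}^{-1/2}$ with
\[
A_{k+1}:=A_k\Big(1+\sqrt{1+\rho}\,\frac{\beta\eta_k}{1-\beta\eta_k}\Big).
\]
Start this induction at an index beyond which $\beta\eta_k\le1/2$. The sequence $\{A_k\}$ is bounded because $\{\eta_k\}$ is summable.

\emph{Lower bound.} Now $z^{k+1}$ minimizes $\psi+\|\cdot-z^k\|^2/(2\sigma_k)$, so that
\[
g_k:=(z^k-z^{k+1})/\sigma_k\in\partial\psi(z^{k+1}).
\]
Fix
\[
A>\max\Big\{2\sqrt K,\frac{(1+\rho)(2+\rho)}{\sqrt{\kappa_4}}\Big\},\qquad c:=\frac1{16\sqrt K},\qquad\vartheta:=\frac1{200(1+\rho)K}.
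\]
Let $N_0\ge\sigma_0$ be large. Put $N_k:=N_0+T_k$ and $h_k:=r_k^2N_k$. Then $\sigma_k\le\rho N_k$ for all $k\ge0$.

\emph{Step 1: if $\psi(z^k)\le A^2/N_k^2$, then $\psi(z^{k+1})\le A^2/N_{k+1}^2$.} Convexity gives $\psi(z^k)\ge\psi(z^{k+1})+\sigma_k\|g_k\|^2$. With the quartic growth it also gives
\begin{equation}\label{slope}
\kappa_4r_{k+1}^4\le\psi(z^{k+1})\le\|g_k\|\,r_{k+1}.
\end{equation}
Hence $\psi(z^{k+1})\big(1+\sigma_k\sqrt{\kappa_4\psi(z^{k+1})}\big)\le\psi(z^k)$. For $u=\sigma_k/N_k\le\rho$, the choice of $A$ ensures $1+\sqrt{\kappa_4}Au/(1+u)\ge(1+u)^2$. The claim follows by monotonicity.

Call an index $j$ \emph{good} if $\psi(z^j)\le A^2/N_j^2$ and $h_j\ge c^2\vartheta$. At a good index, $c^2\vartheta/N_j\le r_j^2\le A/(\sqrt{\kappa_4}N_j)$, and $\dist(z^j,E)\le KA/N_j$ by (\ref{trans}). We fix $N_0$ so large that $N_0^{-1/2}\le\min\{\varepsilon_0,1/(8K)\}$ and that every good index satisfies
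\begin{equation}\label{good}
r_j\le\min\{\varepsilon_0,1/(8K)\},\qquad\dist(z^j,E)\le r_j/8 .
\end{equation}

\emph{Step 2: if $j$ is good, then $h_{j+1}\ge c^2\min\{h_j,1\}$.} Let $t:=\min\{r_j/4,(K\sigma_j)^{-1/2}\}$. Let $\xi$ be the vector of length $t$ in the direction of $\Pi_Ez^j$, and let $\zeta=\zeta(\xi)$. By (\ref{flat}) and (\ref{good}), $\langle\zeta,z^j\rangle\ge\frac34tr_j$ and $\|\zeta\|^2\le2t^2$. Comparing $z^{j+1}$ with $\zeta$ in the proximal subproblem gives
\[
r_j^2-2r_jr_{j+1}\le\|z^{j+1}-z^j\|^2\le\|\zeta-z^j\|^2+2\sigma_jKt^4\le r_j^2-\tfrac32tr_j+4t^2\le r_j^2-\tfrac12tr_j .
\]
Thus $r_{j+1}\ge t/4\ge c\min\{r_j,\sigma_j^{-1/2}\}$. The claim follows from $N_{j+1}\ge\max\{N_j,\sigma_j\}$. In particular, if $j$ is good and $h_j\ge\vartheta$, then $j+1$ is good.

\emph{Step 3: if $j$ is good and $h_j<\vartheta$, then there is a good $k>j$ with $h_i\ge h_j/16$ for $j\le i\le k$.} Let $k$ be the first index with $N_k\ge16N_j$, so that $N_k\le16(1+\rho)N_j$. Take $\zeta=\zeta(\Pi_Ez^j)$. By (\ref{flat}) and (\ref{good}), $\|\zeta-z^j\|\le r_j/4$ and $\psi(\zeta)\le Kr_j^4$. The subgradient inequality gives $\|z^{i+1}-\zeta\|^2\le\|z^i-\zeta\|^2+2\sigma_i\psi(\zeta)$. Summing, we obtain for $j\le i\le k$
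\[
\|z^i-\zeta\|^2\le r_j^2/16+2N_kKr_j^4\le\big(\tfrac1{16}+32(1+\rho)K\vartheta\big)r_j^2\le r_j^2/4 .
\]
So $r_i\ge\|\zeta\|-r_j/2\ge r_j/4$. This gives $h_i\ge h_j/16$ and $h_k\ge h_j$. By Step 1, $k$ is good.

\emph{Step 4: conclusion.} If the index $1$ is good, Steps 1--3 give $h_k\ge c^2\vartheta/16$ for all $k\ge1$. Since $N_k\le(1+N_0/\sigma_0)T_k$, this is the lower bound on $\|z^k-\ov z\|$. By (\ref{res}) and (\ref{slope}), $\|R^{kkt}(x^k,z^k)\|=\|g_{k-1}\|\ge\kappa_4r_k^3$, which is the lower bound on the residual.

Finally, take $z^0=\zeta(\xi)$ with $\xi\in E$ and $\|\xi\|=N_0^{-1/2}$. Then $\psi(z^0)\le K/N_0^2$ and $h_0\ge(7/8)^2>\vartheta$, so $0$ is good. Step 2 gives $h_1>c^2\vartheta$. Moreover, $\psi(z^1)\le\psi(z^0)\le4K/N_1^2<A^2/N_1^2$. Both $z^1$ and $\psi(z^1)$ are continuous in $z^0$, because the proximal mapping and the Moreau envelope are continuous. Hence the index $1$ is good for all nearby starting points. \qed

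\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Let $m:=npq$, $M:=6nC(1+C)$, and $K:=3\phi mM/\delta$. Note that $\phi\ge1/2$. For $X\in\R^m$, let $V(X)$ be the optimal value of (\ref{smm}). By duality,
\begin{equation}\label{value}
V(X)=\max_{z\in F_D}\Big\{e^\top\alpha-\tfrac12\Big\|\sum_i\alpha_iy_iX_i-\Lambda\Big\|^2\Big\}.
\end{equation}
Since $\|\alpha\|^2\le nC^2$, the function $\widetilde V(X):=V(X)+\frac12nC^2\|X\|^2$ is convex. Comparison with $(W,b)=0$ gives $\|\ov W\|^2\le2Cn$ for all data. So (\ref{smm}) shows that $V$ is Lipschitz in each entry with constant $C\sqrt{2Cn}$.

\emph{An upper estimate for $V$.} Fix all entries but one. The second derivative of $\widetilde V$ in the remaining entry is a nonnegative measure $\pi$, with $\pi([-2,2])\le2C\sqrt{2Cn}+4nC^2\le M$. By the weak type Hardy-Littlewood maximal inequality for measures \cite[Theorem 7.4]{rudin}, the set
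\[
\{u\in[-1,1]\mid\pi([u-t,u+t])>2Kt\ \text{for some }t\in(0,1]\}
\]
has length at most $3M/K$. By independence and a union bound, with probability at least $1-\delta$ every entry avoids its exceptional set.

On this event $\widetilde V$ has all partial derivatives at $X$, so it is differentiable there. Its first-order Taylor remainder at a coordinate step of length $t\le1$ is at most $2Kt^2$. Any $H$ is a convex combination of coordinate steps of length $\|H\|_1$, the sum of the absolute values of its entries. The remainder of $V$ is at most that of $\widetilde V$, so convexity gives
\begin{equation}\label{upper}
V(X+H)-V(X)-\langle\nabla V(X),H\rangle\le2K\|H\|_1^2\le2Km\|H\|^2\qquad\text{if }\|H\|_1\le1 .
\end{equation}
The function of $X$ in (\ref{value}) with $z=\ov z$ touches $V$ from below at $X$. Hence $\nabla_{X_i}V(X)=-\ov\alpha_iy_i\ov W$.

\emph{A lower estimate for $\psi$.} We may assume $\ov W\ne0$. Let $z\in F_D$ and $d=\alpha-\ov\alpha$. Put
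\[
K':=7\phi m^2M/\delta\ge2Km+nC^2,\qquad t:=\frac{\|\ov W\|}{2K'},\qquad H_i:=-\frac{t\,d_iy_i\ov W}{\|\ov W\|}.
\]
Then $\|H\|=t\|d\|$ and $\|H\|_1\le\sqrt{mn}\,Ct\le mM/(2K')\le1$. Let
\[
Y:=\sum_i\alpha_iy_iH_i=-t(d^\top\alpha)\ov W/\|\ov W\|.
\]
Use $z$ in (\ref{value}) at $X+H$, and recall from (\ref{gap}) that $\|\A^*\alpha-\Lambda-\ov W\|^2\le2\psi(z)$. This gives
\[
V(X+H)\ge V(X)-\psi(z)-\langle\A^*\alpha-\Lambda,Y\rangle-\tfrac12\|Y\|^2\ge V(X)-2\psi(z)-\langle\ov W,Y\rangle-\|Y\|^2 .
\]
Here $-\langle\ov W,Y\rangle-\langle\nabla V(X),H\rangle=t\|\ov W\|\|d\|^2$ and $\|Y\|^2\le nC^2t^2\|d\|^2$. Combining with (\ref{upper}),
\[
2\psi(z)\ge\big(t\|\ov W\|-K't^2\big)\|d\|^2=\frac{\|\ov W\|^2}{4K'}\|d\|^2 .
\]
Finally, $\|\Lambda-\ov\Lambda\|\le\sqrt m\,\|d\|+\sqrt{2\psi(z)}$ and $4\|\ov W\|^2\le8Cn\le K'$. Therefore
\[
\|z-\ov z\|^2\le3m\|d\|^2+4\psi(z)\le25mK'\psi(z)/\|\ov W\|^2 .
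\]
Since $25mK'=1050\,\phi\,n^4(pq)^3C(1+C)/\delta$, the theorem follows. \qed

\end{document}
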